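# The Static-Tree Complexity of Actionable Affine Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Sim, Zhang, Zhao and Zhou study two classes of policies that map side information to decisions: trees with a constant decision in each leaf, and trees with an affine rule in each leaf. Both must be feasible on a whole box of side information. We ask how large a tree of the first kind must be to match a tree of the second kind. For $d$ decision variables and linear costs bounded by one, we show that every affine leaf can be replaced, at a loss of $\epsilon$, by a static subtree of depth $O(d/(\epsilon\log(1/\epsilon)))$ with $(1/\epsilon)^{O(d)}$ leaves. Neither bound depends on the number of features, the feasible set or the distribution. For small $\epsilon$, the depth bound is optimal up to a constant factor when $d\ge 8\log(1/\epsilon)$, and the leaf bound is optimal up to the constant in the exponent when $d\ge2$. By comparison, the best available $\ell_1$ sparsifiers give depth $O(d/\epsilon^2)$ and $2^{O(d/\epsilon^2)}$ leaves. We also show that the result fails for recourse costs, and for affine rules that are feasible only on the data.

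*Key words:* prescriptive analytics, side information, decision trees, affine policies, zonotopes

## 1. Introduction

Decision trees are a common way to turn side information into decisions that can be explained (Bertsimas et al. 2019, Elmachtoub et al. 2020). Chen et al. (2023) offer two versions. A *tree-based static* policy assigns one decision to each leaf, and a *tree-based affine* policy assigns an affine function of the features. Both must be *implementable*: every point of a leaf's box, observed or not, must lead to a feasible decision. Static leaves are simpler, and they are the only option in that framework when decisions are discrete. It is therefore natural to ask how many static leaves one affine leaf is worth.

General approximation arguments for tree policies partition the whole state space, so their depth grows with its dimension (see, *e.g.*, Ciocan and Mišić 2022). Implementability suggests that one can do better. Chen et al. (2023) observe that it bounds the coefficients of an affine rule, and Zhu and Bertsimas (2025) interpret such bounds as regularization. Lu and Sturt (2022) use extreme points to show that certain robust problems over boxes have sparse optimal affine rules. Their counts grow with the number of constraints, which can be exponential for a combinatorial polytope and infinite for a curved set.

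The closest results that avoid counting constraints concern zonotopes, the affine images of boxes. Improving on Bourgain et al. (1989) and Talagrand (1990), Reis and Rothvoss (2026) prove that a zonotope in $\mathbb R^d$ is approximated within a factor $1\pm\epsilon$ by $O(d/\epsilon^2)$ of its generators, suitably reweighted. This order is optimal for reweighting. As we explain in Section 2, it yields static trees of depth $O(d/\epsilon^2)$, which is the best bound for our question that we know how to deduce from earlier work. A tree, however, can choose its next question from the previous answers, and can respond to them nonlinearly. We determine what this freedom is worth.

### Summary of contributions

(i) Every implementable affine rule is uniformly $\epsilon$-close to an average of implementable static trees, each of depth $O(d/(\epsilon\log(1/\epsilon)))$ with $(1/\epsilon)^{O(d)}$ leaves (Theorem 1).

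(ii) For linear costs and any distribution, one such tree loses at most $\epsilon$. This holds even if the tree must use discrete decisions while the affine rule may use their convex hull (Theorem 2).

(iii) Both bounds are sharp, including the logarithm in the denominator of the depth bound (Theorem 3).

Several ingredients are borrowed. Sampling guided by a barrier goes back to Batson et al. (2012) and Cohen et al. (2020). Our barrier is, up to constants, the universal barrier of Nesterov and Nemirovskii (1994). Predicting with exponential weights and correcting by inverse query probabilities is familiar from label-efficient prediction (Cesa-Bianchi et al. 2005). Producing a random feasible point with a prescribed mean is also the goal of combinatorial Bernoulli factories (Niazadeh et al. 2020). To our knowledge, the question, the bounds, the step sizes in Lemma 1 and their analysis in Proposition 2 are new.

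**Notation.** We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Logarithms are natural, and $e_i$ is the $i$th unit vector. An *absolute* constant depends on no parameter of the problem.

## 2. Static and affine tree policies

The side information $u$ lies in a bounded box $\mathcal U\subseteq\mathbb R^n$, the decision lies in a nonempty compact set $\mathcal D\subseteq\mathbb R^d$, and an outcome $v\in\mathcal V$ determines the cost $g(x,v)$. A tree splits $\mathcal U$ by tests of the form $u_i\le t$. Its *depth* is the largest number of tests on a path from the root to a leaf. A *static tree* has a constant decision at each leaf, and it is implementable if these decisions lie in $\mathcal D$. Throughout, $\mathcal D$ does not depend on $u$.

**Assumption 1.** *The cost is $g(x,v)=v^\top x$, and $|v^\top x|\le1$ for all $x\in\mathcal D$ and $v\in\mathcal V$.*

Any bounded cost of the form $c(v)^\top x$ fits this assumption after renaming the outcome and rescaling.

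### Affine rules and random thresholds

After rescaling its box to $[-1,1]^n$, the rule at an affine leaf reads $x(u)=x^0+\sum_{i}u_ia_i$. Its range is $x^0+\mathcal K$, where

$$
\mathcal K=\sum_{i\in[n]}[-a_i,a_i]=\{z \mid z^\top y\le h(y)\ \ \forall y\in\mathbb R^d\},\qquad h(y)=\sum_{i\in[n]}|a_i^\top y| .
$$

Draw thresholds $t_1,\dots,t_n$ independently and uniformly from $[-1,1]$. Set $u_i'=1$ if $u_i>t_i$, and $u_i'=-1$ otherwise. Then

$$
\mathbb E[u']=u, \tag{1}
$$

and one test reveals one coordinate of $u'$. Together with an extreme-point count in the spirit of Lu and Sturt (2022), this handles polytopes with few facets.

**Proposition 1.** *Let $\mathcal D$ be a polytope with $F$ facets. Every implementable affine rule is the expectation of a random implementable static tree of depth at most $F-\dim\mathcal D$.*

*Proof.* See Appendix A.

**Example 1 (Portfolio weights).** For a simplex, $F-\dim\mathcal D=1$. Hence every implementable affine rule for a long-only portfolio is an average of rules that each ask a single question.

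### What sparsification gives

Reis and Rothvoss (2026, Theorem 1) show that for any vectors $c_1,\dots,c_n\in\mathbb R^r$ and $\epsilon\in(0,1]$, there are weights $w_i\ge0$, of which $O(r/\epsilon^2)$ are nonzero, such that $\sum_i w_i|c_i^\top y|$ is within a factor $1\pm\epsilon$ of $\sum_i|c_i^\top y|$ for all $y$.

Given a distribution of $(u,v)$, apply this to $c_i=(a_i,\gamma_i)$ with $\gamma_i=\mathbb E[u_iv^\top a_i]$. Assumption 1 gives $\sum_i|\gamma_i|\le1$. The rule

$$
x^0-\frac1{1+\epsilon}\sum_{i}w_i\,\mathrm{sign}(\gamma_i)\,u_ia_i
$$

takes values in $x^0+\mathcal K$ and loses at most $2\epsilon$. Thresholding its features gives a static tree of depth $O(d/\epsilon^2)$ with $2^{O(d/\epsilon^2)}$ leaves.

## 3. Replacing affine leaves by static trees

Our main result involves neither costs nor data.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $a_1,\dots,a_n\in\mathbb R^d$ and $\epsilon\in(0,1/2]$, there is a random static tree $T$ with all decisions in $\mathcal K$ such that*

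$$
\sum_{i\in[n]}u_ia_i-\mathbb E[T(u)]\in\epsilon\mathcal K\qquad\forall u\in[-1,1]^n .
$$

*Every realization of $T$ has depth at most $Cd/(\epsilon\log(1/\epsilon))$ and at most $\epsilon^{-Cd}$ leaves.*

*Proof.* See Appendix A.

**Theorem 2.** *Suppose Assumption 1 holds and $\epsilon\in(0,1/2]$. Let $x$ be a tree-based affine policy with depth $N_0$, $L$ leaves and values in $\mathrm{conv}(\mathcal D)$. Consider the implementable static trees with*

$$
\text{depth at most }\ N_0+\frac{Cd}{\epsilon\log(1/\epsilon)}\qquad\text{and at most }\ L\,\epsilon^{-Cd}\ \text{ leaves.}
$$

*(a) Some random tree $T$ in this class satisfies $|\mathbb E[g(T(u),v)]-g(x(u),v)|\le\epsilon$ for all $u\in\mathcal U$ and $v\in\mathcal V$.*

*(b) For every distribution $\mathbb P$ of $(u,v)$, some fixed tree $T$ in this class satisfies $\mathbb E_{\mathbb P}[g(T(u),v)]\le\mathbb E_{\mathbb P}[g(x(u),v)]+\epsilon$.*

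*Proof.* See Appendix A.

Part (b) applies to both the true and the empirical distribution. Part (a) applies to the robust satisficing model of Chen et al. (2023), which requires $\mathbb E_{\mathbb P}[g]\le\tau+\kappa\Delta(\mathbb P,\hat{\mathbb P})$ for all $\mathbb P$, where $\Delta$ is a Wasserstein distance and $\hat{\mathbb P}$ is the empirical distribution. If $x$ meets this requirement, then the random tree, drawn independently of $(u,v)$, meets it with target $\tau+\epsilon$ and the same $\kappa$.

**Example 2 (Combinatorial optimization).** Let $\mathcal D\subseteq\{0,1\}^d$ be a set of paths, matchings or tours. An affine rule from a box into $\mathcal D$ must be constant. Theorem 2 shows that static trees with integral decisions nevertheless compete with every affine rule into $\mathrm{conv}(\mathcal D)$, however many facets that polytope has.

### Constructing the tree

By (1), it is enough to treat $u\in\{-1,1\}^n$. We may discard zero vectors and work in the span of the others, so assume that the $a_i$ are nonzero and span $\mathbb R^d$.

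Call $f:\mathbb R^d\to\mathbb R$ a *gauge* if it is convex, positively homogeneous and positive away from the origin. Define

$$
\Phi(f)=\log\int_{\mathbb R^d}e^{-f(y)}\,dy,
$$

and let $\mathbb E_f$ denote expectation over $y$ under the log-concave density proportional to $e^{-f}$.

The procedure builds an estimate $z$ of $\sum_iu_ia_i$ in small increments. It records the fraction $w_i$ of the $i$th term that remains to be added, and a slack $\sigma$. It maintains that

$$
f(y)=\sum_{i\in[n]}(\sigma+1-w_i)\,|a_i^\top y|-z^\top y \tag{2}
$$

is a gauge, which implies $z\in(1+\sigma)\mathcal K$. In each round it guesses every feature, checks at most one, and corrects $z$ if that guess was wrong. The next lemma sets the size $\lambda$ of the correction and the checking rate $p$. A very confident guess tolerates a larger correction and so needs fewer checks. This is the source of the logarithmic saving.

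**Lemma 1.** *There are absolute constants $C_0\ge1$ and $c_0>0$ with the following property. Let $Q\ge16$, and let $\xi$ have a positive log-concave density on $\mathbb R$ with $\mathbb E[\xi]\ge0$. Put*

$$
M=\mathbb E|\xi|,\qquad \nu=\mathbb E[\xi^-],\qquad m=\max\{\nu/M,\ Q^{-32}\}\le\tfrac12 .
$$

*Then there are $\lambda,p>0$ such that $\alpha=-\log\mathbb E[e^{-\lambda\xi^-}]$ and $B=\mathbb E[e^{-\lambda\xi}]$ are finite and satisfy:*

*(a) $1\le p\lambda\le2Q^2$ and $p\le 2M/\log Q+C_0Q^7\nu$;*

*(b) $p\alpha\ge\nu/2$ and $p(\alpha-\log B)\ge M/8$;*

*(c) $(1-m)^{-c_0}\le1+\alpha+Q^{-32}$ and $Bm^{-c_0}\le1+\alpha$.*

*Proof.* See Appendix A.

Fix an integer $\rho$ so large that $Q=\rho^{1/32}\ge64C_0$, and set

$$
N=\rho d,\qquad \theta_k=\frac{8k}{N^2},\qquad H_k=\frac{\log Q}{16\,\theta_k},\qquad \sigma_0=\rho^{-3/2}.
$$

Start from $\sigma=\sigma_0$, $w=(1,\dots,1)$, $z=0$ and $P=1$. The variable $P$ serves only to count leaves. For $k=1,\dots,N$, perform the following steps, with $f$ always given by (2).

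1. Increase $\sigma$ by the least nonnegative amount for which $\mathbb E_f[h]\le H_k$.
2. For each $i$, choose a guess $s_i\in\{-1,1\}$ so that $\xi_i=s_ia_i^\top y$ has $\mathbb E_f[\xi_i]\ge0$. Apply Lemma 1 to $\xi_i$ and index its quantities by $i$. Set
$$b_i=\min\{\theta_k,\ w_i/(2Q^2)\},\qquad \pi_i=4b_ip_i,\qquad \delta_i=b_ip_i\lambda_i.$$
3. Update $w\leftarrow w-\delta$ and $z\leftarrow z+\sum_i\delta_is_ia_i$.
4. Select index $j$ with probability $\pi_j$, and no index with the remaining probability. If $j$ is selected, read $u_j$.
   - If $u_j=s_j$, update $P\leftarrow(1-m_j)P$.
   - If $u_j\ne s_j$, which we call a *mistake*, update $P\leftarrow m_jP$ and $z\leftarrow z-\frac12\lambda_js_ja_j$.

After round $N$, return $z/(1+\sigma)$.

**Proposition 2.** *For every $u\in\{-1,1\}^n$, the following hold.*

*(a) In every round $\sum_i\pi_i\le1$, and after the round $w\in[0,1]^n$ and $f$ is a gauge. In particular, the output lies in $\mathcal K$.*

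*(b) The vector $z+\sum_iw_iu_ia_i$ is a martingale over the rounds. At termination,*

$$
\max_i w_i\le\rho^{-2},\qquad \mathbb E[\sigma]\le\sigma_0+\frac{1280}{\rho\log Q}.
$$

*(c) At termination, $P\ge\rho^{-7d/c_0}$ with probability at least $1-\rho^{-2}$.*

*Proof.* See Appendix A.

## 4. Optimality of the bounds

The next result shows that neither bound can be improved, even for a tree tailored to a known distribution.

**Theorem 3.** *Let $\epsilon\in(0,1/56]$. In each case below, there are a convex set $\mathcal D\subseteq\mathbb R^d$, a distribution satisfying Assumption 1 and an implementable affine rule $x$, such that every implementable static tree whose expected cost exceeds that of $x$ by at most $\epsilon$ has the stated size.*

*(a) If $d\ge8\log(1/\epsilon)$, its depth is at least $\dfrac{d}{2000\,\epsilon\log(1/\epsilon)}$.*

*(b) If $d\ge2$, it has at least $(8\epsilon)^{-(d-1)/2}$ leaves.*

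*Proof.* See Appendix A.

Part (a) uses many points in low dimension, each of which can be separated from the rest with a margin. Similar configurations appear in coreset lower bounds (Woodruff and Yasuda 2023).

### The role of the assumptions

Since Theorem 1 does not involve costs, the *average* of the trees approximates the affine rule under any Lipschitz cost when $\mathcal D$ is convex. Passing to a single tree uses linearity, and this step fails for the simplest recourse cost.

**Proposition 3.** *Let $\mathcal D=\mathcal V=[-1,1]$, $g(x,v)=|x-v|$, $\epsilon\in(0,1/5]$ and $n=\lfloor1/(25\epsilon^2)\rfloor$. There is a distribution under which an implementable affine rule has cost zero, while every static tree with expected cost at most $\epsilon$ has more than $2^{n/2-1}$ leaves.*

*Proof.* See Appendix A.

**Remark 1.** Feasibility on the whole box is also needed. Let $\mathcal D=[-1,1]$, let $n$ be odd, let $u$ be uniform on the sign vectors with $\sum_iu_i=\pm1$, and let $v=-\sum_iu_i$. The rule $x(u)=\sum_iu_i$ is feasible at every possible observation and has linear cost $-1$. As $n\to\infty$, any bounded number of features becomes independent of $v$. Hence the best expected cost among trees of any fixed depth tends to zero.

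**Remark 2.** Our results identify orders of growth. The constant $C$ produced by the proof is very large, and we make no claim about running time. The optimal depth for $d<8\log(1/\epsilon)$ remains open.

## A. Proofs

We use two classical facts. First, marginals of log-concave functions are log-concave (Prékopa 1973). In particular, Lemma 1 applies to each $\xi_i$ in Step 2. Second, by Borell's lemma (Borell 1974), there is an absolute constant $C_1\ge1$ such that every real random variable $\xi$ with a log-concave density satisfies

$$
\mathbb E\exp\big(|\xi|/(C_1\mathbb E|\xi|)\big)\le2. \tag{3}
$$

**Proof of Proposition 1.** Work in the affine hull of $\mathcal D$, so that $d=\dim\mathcal D$ and $\mathcal D=\{x\mid Ax\le c\}$ with $F$ rows. Discard the zero vectors $a_i$. For $w\ge0$, the rule $z+\sum_iw_iu_ia_i$ is implementable exactly when

$$
Az+\sum_iw_i|Aa_i|\le c,
$$

with absolute values taken entrywise. These pairs $(z,w)$ form a bounded polyhedron in $\mathbb R^{d+n}$. At each vertex at least $d+n$ constraints are active, so at most $F-d$ of the $w_i$ are nonzero. Write $(x^0,(1,\dots,1))$ as a convex combination of vertices, draw a vertex accordingly, and apply (1) to the features that it uses. ∎

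**Proof of Lemma 1.** Put $\eta=1/(8C_1^2)$ and $C_0=1/\eta$. Choose $c_0\in(0,\eta/8]$ with $2(16^{7c_0}-1)\le\eta/8$. Note that $\mathbb E[\xi]=M-2\nu\ge0$, so $0<\nu\le M/2$.

The function $I(x)=\mathbb E[(x-\xi)^+]$ is log-concave, and $I(0)=\nu$. Suppose that $\lambda>0$ satisfies

$$
I(x)\ge\nu e^{2\lambda x}\quad\text{for some }x>0. \tag{4}
$$

Then log-concavity gives $I(-s)\le\nu e^{-2\lambda s}$ for all $s\ge0$. Therefore $\mathbb E[(\xi^-)^2]=2\int_0^\infty I(-s)\,ds\le\nu/\lambda$, and so $\mathbb E[e^{-\lambda\xi^-}]\le1-\lambda\nu/2$. We obtain

$$
\alpha\ge\frac{\lambda\nu}2,\qquad \mathbb E[e^{\lambda\xi^-}]=1+\lambda\nu+\lambda^2\int_0^\infty e^{\lambda s}I(-s)\,ds\le1+2\lambda\nu. \tag{5}
$$

In both cases below we choose $\lambda\ge\eta/M$ satisfying (4), and $p\ge1/\lambda$. The first inequality of (b) then follows from (5). So does the first inequality of (c), because

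$$
(1-m)^{-c_0}\le(1+2m)^{c_0}\le1+2c_0\nu/M+Q^{-32}\le1+\alpha+Q^{-32}.
$$

It remains to make these choices and verify the other claims. Let $R=\min\{Q,(M/\nu)^{1/7}\}$.

*Case 1: $R<16$.* Here $M<16^7\nu$. Take $\lambda=\eta/M$ and $p=1/\lambda\le C_0Q^7\nu$, so (a) holds. Condition (4) holds at $x=2M$, since $I(2M)\ge2M-\mathbb E[\xi]\ge2\nu\ge\nu e^{4\eta}$. Comparing the exponential series term by term with (3) gives

$$
B\le1-\lambda\mathbb E[\xi]+(C_1\eta)^2=1-\lambda(M-2\nu)+\eta/8\le2 .
$$

By (5),

$$
1+\alpha-B\ge\lambda(M-\tfrac32\nu)-\eta/8\ge\eta/8 .
$$

Since $\log B\le B-1$, this proves (b). Since $m\ge16^{-7}$, we have $Bm^{-c_0}\le B+2(16^{7c_0}-1)\le1+\alpha$, which proves (c).

*Case 2: $R\ge16$.* Here $\nu\le M/R^7$. Define $t$ by $\Pr[\xi\le t]=1/R$. We claim that

$$
M/R^2\le t\le2M. \tag{6}
$$

The upper bound follows from Markov's inequality. For the lower bound, let $t_0=M/R^2$ and suppose that $t<t_0$. The function $\bar F(x)=\Pr[\xi>x]$ satisfies

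$$
\bar F(t_0)\le1-1/R,\qquad \bar F(-t_0)\ge1-\nu/t_0\ge1-1/(2R).
$$

Hence $\bar F(t_0)/\bar F(-t_0)\le e^{-1/(2R)}$. Since $\bar F$ is log-concave, $\bar F(x)\le e^{-(x-t_0)/(4Rt_0)}$ for $x\ge t_0$. Integration gives $\mathbb E[\xi^+]\le(1+4R)t_0\le5M/R<M/2$. This contradicts $\mathbb E[\xi^+]=M-\nu\ge M/2$ and proves (6).

Take $\lambda=(\log R)/t\ge1/M$ and $p=2M/\log R$. By (6), $p\lambda=2M/t\in[1,2R^2]$. If $R=Q$, then $p=2M/\log Q$. Otherwise $p\le M=R^7\nu\le Q^7\nu$. Thus (a) holds.

Condition (4) holds at $x=2t$, since

$$
I(2t)\ge t/R\ge M/R^3\ge R^4\nu=\nu e^{4\lambda t}.
$$

By (5) and (6),

$$
B=\mathbb E[e^{-\lambda\xi^+}]+\mathbb E[e^{\lambda\xi^-}]-1\le\frac2R+\frac{2\log R}{R^5}\le\frac3R\le R^{-1/2}.
$$

Hence $p(\alpha-\log B)\ge M$, which proves (b). Finally, $1/m\le R^{32}$ and $c_0\le1/64$, so $Bm^{-c_0}\le1$. This proves (c). ∎

**Proof of Proposition 2.** We first record three properties of $\Phi$. Homogeneity gives $\Phi(tf)=\Phi(f)-d\log t$ for $t>0$. Differentiating at $t=1$ yields

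$$
\mathbb E_f[f]=d. \tag{7}
$$

For a second gauge $f'$, Jensen's inequality gives $\Phi(tf')-\Phi(f)=\log\mathbb E_f[e^{f-tf'}]\ge d-t\,\mathbb E_f[f']$. Taking $t=d/\mathbb E_f[f']$, we obtain

$$
\Phi(f)-\Phi(f')\le d\log\big(\mathbb E_f[f']/d\big). \tag{8}
$$

Lastly, $s\mapsto\Phi(f+sh)$ has the continuous derivative $-\mathbb E_{f+sh}[h]$, and $\mathbb E_{f+sh}[h]\le d/s$ by (7). Hence Step 1 is well defined, and

$$
\text{if Step 1 of round $k$ raises $\sigma$ by $s$, then it lowers $\Phi$ by at least $H_ks$.} \tag{9}
$$

Our choice of $\rho$ ensures, for $k\le N$, that

$$
\theta_k\le\frac1{4Q^2},\qquad H_k\ge d,\qquad H_1\ge\frac d{\sigma_0},\qquad e^{-N/(4Q^2)}\le\rho^{-2}. \tag{10}
$$

The procedure has finitely many possible histories, so all expectations over it are finite sums.

*Part (a).* We use induction on the round $k$. Initially $f=\sigma_0h$ is a gauge. Lemma 1(a) gives $b_i\le\delta_i\le w_i$, so $w$ stays in $[0,1]^n$.

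Let $r_i=\sigma+1-w_i$ at Step 2 of round $k$. If $w_i\ge1/2$, then by (10) we had $b_i=\theta_l$ in every earlier round $l$, so $1-w_i\ge4k(k-1)/N^2$. Otherwise $1-w_i>1/2$. In both cases $1-w_i\ge(k^2-1)/(4N^2)$. Since $\sigma\ge\sigma_0\ge N^{-2}$,

$$
r_i\ge\frac{3\sigma_0}4+\frac{k^2}{4N^2}\ge\frac{k\sqrt{\sigma_0}}{2N}.
$$

By (2) and (7), $2\sum_ir_i\nu_i=\mathbb E_f[f]-f(\mathbb E_f[y])\le d$. Therefore

$$
\theta_k\sum_i\nu_i\le\frac{8d}{N\sqrt{\sigma_0}}=8Q^{-8}.
$$

Also $\sum_iM_i=\mathbb E_f[h]\le H_k$. Lemma 1(a) now gives

$$
\sum_i\pi_i\le4\theta_k\sum_ip_i\le\frac12+\frac{32C_0}Q\le1 .
$$

Let $f'$ be the function (2) after Step 4, and let $\chi$ be the indicator of a mistake. Terms multiplied by $\chi$ are zero if no index is selected. Since $2\delta_i=\pi_i\lambda_i/2$,

$$
f'-f=\sum_i\frac{\pi_i}2\,\lambda_i\xi_i^-+\frac\chi2\,\lambda_j\xi_j .
$$

The coefficients $\pi_i/2$ and $\chi/2$ sum to at most one. Hölder's inequality therefore gives

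$$
\Phi(f')-\Phi(f)=\log\mathbb E_f[e^{-(f'-f)}]\le-\frac12\sum_i\pi_i\alpha_i+\frac\chi2\log B_j<\infty. \tag{11}
$$

The function $f'$ is convex and positively homogeneous. If $f'(y_0)\le0$ for some $y_0\ne0$, then $f'$ would be bounded above on the set $\{ty_0+y\mid t\ge0,\ \|y\|_2\le1\}$. That set has infinite volume, contradicting (11). Hence $f'$ is a gauge.

*Part (b).* Given the past, the expected change of $z$ in a round is

$$
\sum_i\delta_is_ia_i-\sum_{i:\,u_i\ne s_i}2\delta_is_ia_i=\sum_i\delta_iu_ia_i .
$$

This proves the martingale property.

Fix $i$. If $b_i=\theta_k$ in exactly $l$ rounds $k$, then $4l(l+1)/N^2\le1$, so $l<N/2$. Every other round multiplies $w_i$ by at most $1-1/(2Q^2)$. By (10), the final $w_i$ is at most $\rho^{-2}$.

It remains to bound the slack. We bound the expected decrease of $\Phi$ from below and from above by the same quantities. The upper bound is only logarithmic in them, which forces them to be small.

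Let $f_k,\sigma_k,w_k$ denote the state just after Step 1 of round $k$, and use the index $N+1$ for the final state. Then $\sigma_{N+1}=\sigma_N$, and $\sigma_1=\sigma_0$ by (7) and (10). Define

$$
S=\mathbb E[\sigma_N-\sigma_0],\qquad A_k=\mathbb E[\Phi(f_k)-\Phi(f_{N+1})],\qquad \bar A=\frac1N\sum_{k=1}^NA_k,
$$

$$
G_k=\sum_iw_{k,i}\,\mathbb E_{f_k}\big[|a_i^\top y|-u_ia_i^\top y\big]\ge0 .
$$

The $i$th expectation in $G_k$ equals $2\nu_i$ if $u_i=s_i$, and is at most $2M_i$ otherwise. Moreover, $b_i\ge\theta_kw_{k,i}$ by (10). By (11) and Lemma 1(b), the conditional expected decrease of $\Phi$ in Steps 3 and 4 is at least

$$
\sum_{i:\,u_i=s_i}2b_ip_i\alpha_i+\sum_{i:\,u_i\ne s_i}2b_ip_i(\alpha_i-\log B_i)\ \ge\ \sum_{i:\,u_i=s_i}b_i\nu_i+\sum_{i:\,u_i\ne s_i}\frac{b_iM_i}4\ \ge\ \frac{\theta_kG_k}8 .
$$

Together with (9), this gives

$$
A_k-A_{k+1}\ge\frac k{N^2}\,\mathbb E[G_k]+H_{k+1}\,\mathbb E[\sigma_{k+1}-\sigma_k].
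$$

Multiply by $k/N$ and sum over $k\in[N]$. Since $A_{N+1}=0$ and $kH_{k+1}\ge N^2(\log Q)/256$,

$$
\bar A\ \ge\ \frac1N\sum_{k=1}^N\Big(\frac kN\Big)^2\mathbb E[G_k]+\frac{N\log Q}{256}\,S. \tag{12}
$$

For the upper bound, condition on the history $\mathcal F_k$ through Step 1 of round $k$. The martingale property gives, for every $y$,

$$
\begin{aligned}
\mathbb E[f_{N+1}(y)\mid\mathcal F_k]={}&f_k(y)+\mathbb E[\sigma_N-\sigma_k\mid\mathcal F_k]\,h(y)\\
&+\sum_i\mathbb E[w_{k,i}-w_{N+1,i}\mid\mathcal F_k]\,\big(|a_i^\top y|-u_ia_i^\top y\big).
\end{aligned}
$$

Apply $\mathbb E_{f_k}$ and then average over $\mathcal F_k$. Using (7), $\mathbb E_{f_k}[h]\le H_k$ and $w_{N+1}\ge0$, we get

$$
\mathbb E\big[\mathbb E_{f_k}[f_{N+1}]\big]\le W_k,\qquad\text{where } W_k=d+H_kS+\mathbb E[G_k].
$$

By (8) and Jensen's inequality, $A_k\le d\log(W_k/d)$. Since $\frac1N\sum_k(k/N)^2H_k=(N+1)(\log Q)/256$, inequality (12) implies

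$$
\frac1N\sum_{k=1}^N\Big(\frac kN\Big)^2W_k\le d+2\bar A .
$$

Concavity of the logarithm and $N^N/N!\le e^N$ now yield

$$
\frac{\bar A}d\le\frac1N\sum_{k=1}^N\log\Big(\frac{k^2W_k}{N^2d}\Big)+\frac2N\sum_{k=1}^N\log\frac Nk\le\log\Big(1+\frac{2\bar A}d\Big)+2 .
$$

This forces $\bar A\le5d$. By (12), $S\le1280/(\rho\log Q)$.

*Part (c).* Let $Y$ be the running total of the changes of $\Phi$ caused by Steps 3 and 4. By (11), a round multiplies $e^{2Y}P^{-c_0}$ by a factor whose conditional expectation is at most

$$
e^{-\sum_i\pi_i\alpha_i}\Big(1-\sum_i\pi_i+\sum_{i:\,u_i=s_i}\pi_i(1-m_i)^{-c_0}+\sum_{i:\,u_i\ne s_i}\pi_iB_im_i^{-c_0}\Big).
$$

By Lemma 1(c), the expression in parentheses is at most $1+\sum_i\pi_i\alpha_i+1/\rho$. The whole display is thus at most $e^{1/\rho}$. At termination, therefore, $\mathbb E[e^{2Y}P^{-c_0}]\le e^{N/\rho}=e^d$.

Next we bound $Y$ from below on every history. We have $f_{N+1}(y)\le(1+\sigma_N)h(y)-z^\top y$. Pairing $y$ with $-y$ in the integral shows that $\Phi(f_{N+1})\ge\Phi((1+\sigma_N)h)$. By (9) and (10),

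$$
\begin{aligned}
Y&\ge\Phi(f_{N+1})-\Phi(\sigma_0h)+d(\sigma_N-\sigma_0)\\
&\ge d\log\sigma_0-d\log(1+\sigma_N)+d(\sigma_N-\sigma_0)\ \ge\ -2d\log\rho .
\end{aligned}
$$

Hence $\mathbb E[P^{-c_0}]\le e^d\rho^{4d}\le\rho^{5d}$. Markov's inequality gives $\Pr[P<\rho^{-7d/c_0}]\le\rho^{-2d}\le\rho^{-2}$. ∎

**Proof of Theorem 1.** The claim is trivial if all $a_i$ vanish. Otherwise make the reductions of Section 3, which can only lower $d$. Let $u\in\{-1,1\}^n$, and let $T_0=z/(1+\sigma)\in\mathcal K$ be the output of the procedure. By Proposition 2(b), and because $\mathcal K$ is convex and symmetric,

$$
\sum_iu_ia_i-\mathbb E[T_0]=\mathbb E[\sigma T_0]+\mathbb E\Big[\sum_iw_iu_ia_i\Big]\in\big(\mathbb E[\sigma]+\rho^{-2}\big)\mathcal K .
$$

Now modify the procedure so that it stops and returns $0$ as soon as $P<\rho^{-7d/c_0}$. Call the new output $T$. Since $P$ never increases, Proposition 2(c) gives $\mathbb E[T_0-T]\in\rho^{-2}\mathcal K$. Thus, for an absolute constant $C_2$,

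$$
\sum_iu_ia_i-\mathbb E[T]\in\frac{C_2}{\rho\log\rho}\,\mathcal K. \tag{13}
$$

Generate the selections in Step 4 from $N$ independent uniform variables. Once these are fixed, the procedure is a deterministic decision tree of depth at most $N=\rho d$. At every test the value of $P$ is divided between the two branches, so its values at the reachable leaves sum to at most one. Each test multiplies $P$ by at least $1/\rho$, so each leaf has $P\ge\rho^{-7d/c_0-1}$. The tree therefore has at most $\rho^{7d/c_0+1}$ leaves.

Take $\rho=\lceil C_3/(\epsilon\log(1/\epsilon))\rceil$ with $C_3=\max\{2C_2,(64C_0)^{32}\}$. Since $\epsilon\log(1/\epsilon)\le\sqrt\epsilon$, we have $\rho\ge C_3\epsilon^{-1/2}$. Hence $Q\ge64C_0$ and $\rho\log\rho\ge C_3/(2\epsilon)$, so the coefficient in (13) is at most $\epsilon$. Since $\epsilon\le1/2$, the number $\rho$ is at most an absolute power of $1/\epsilon$. This gives the stated depth and number of leaves.

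For general $u\in[-1,1]^n$, run the tree on $u'$ with independent thresholds. Averaging (13) and using (1) completes the proof. ∎

**Proof of Theorem 2.** Consider one affine leaf and rescale its closure to a cube, dropping any constant features. Since $\mathrm{conv}(\mathcal D)$ is closed, $x^0+\mathcal K\subseteq\mathrm{conv}(\mathcal D)$. For $z\in\mathcal K$ and $v\in\mathcal V$, both $v^\top(x^0+z)$ and $v^\top(x^0-z)$ lie in $[-1,1]$, so $|v^\top z|\le1$.

Replace the leaf by $x^0+T$, with $T$ from Theorem 1. For every $u$ in the leaf and every $v$, the expected cost changes by at most $\epsilon$. Only finitely many decisions occur in the construction, and each is a convex combination of points of $\mathcal D$. Replacing each by a random point of $\mathcal D$ with the same mean makes the tree implementable and preserves expected linear costs.

Doing this at all $L$ leaves proves (a). For (b), integrate (a) against $\mathbb P$, apply Fubini's theorem, and choose a realization whose cost is no larger than the average. ∎

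**Proof of Theorem 3.** *Part (a).* Put

$$
q=\lfloor1/(14\epsilon)\rfloor\ge4,\qquad r=\lceil8\log q\rceil,\qquad \beta=\lfloor d/(r+1)\rfloor .
$$

Then $r+1\le8\log(1/\epsilon)\le d$, so $\beta\ge d/(16\log(1/\epsilon))$. Also $q\ge1/(28\epsilon)$.

By Hoeffding's inequality, at most a fraction $e^{-r/8}\le1/q$ of $\{-1,1\}^r$ has inner product greater than $r/2$ with a given sign vector. We can therefore greedily choose $c_1,\dots,c_q\in\{-1,1\}^r$ with pairwise inner products at most $r/2$. Define $a_j=(1,c_j)$ and $y_j=(-3,4c_j/r)$ in $\mathbb R^{r+1}$. Then

$$
y_j^\top a_j=1,\qquad -7\le y_j^\top a_l\le-1\quad\text{for }l\ne j. \tag{14}
$$

Place $\beta$ copies of this configuration in disjoint coordinate blocks of $\mathbb R^d$. This gives $n=\beta q$ pairs $(a_i,y_i)$.

Let $\mathcal U=[0,1]^n$, $x(u)=\sum_iu_ia_i$ and $\mathcal D=x(\mathcal U)$. Draw $i$ uniformly from $[n]$ and set $(u,v)=(e_i,-y_i/(7q))$. Assumption 1 holds by (14), and $x$ has cost $-1/(7q)$.

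Every point $z=\sum_lt_la_l$ of $\mathcal D$, with $t\in[0,1]^n$, satisfies $y_i^\top z\le1$ for all $i$. Moreover, $y_i^\top z>0$ requires $t_i$ to exceed the sum of the other $t_l$ in its block. This can happen for at most one $i$ per block.

Now take an implementable static tree of depth $N$ and follow the path of $u=0$. If feature $i$ is not tested on this path, then $e_i$ reaches the same leaf. Hence at most $N+\beta$ of the $n$ scenarios have negative cost, and the expected cost is at least $-(N+\beta)/(7qn)$. If this cost is at most $-1/(7q)+\epsilon\le-1/(14q)$, then $N+\beta\ge n/2$. Therefore

$$
N\ge\frac{\beta q}4\ge\frac d{1792\,\epsilon\log(1/\epsilon)} .
$$

*Part (b).* This is a standard covering argument. Let $\mathcal D$ be the Euclidean unit ball. The Euclidean norm is a multiple of the average of $|a^\top y|$ over unit vectors $a$. Discretizing this average gives $a_1,\dots,a_n$ with

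$$
(1-\epsilon)\|y\|_2\le h(y)\le\|y\|_2\qquad\forall y\in\mathbb R^d .
$$

Thus $x(u)=\sum_iu_ia_i$ is implementable on $[-1,1]^n$. Let $v$ be uniform on the unit sphere and $u_i=-\mathrm{sign}(a_i^\top v)$. The cost of $x$ is $-h(v)\le-1+\epsilon$.

Suppose that an implementable static tree $T$ has expected cost at most $-1+2\epsilon$. By Markov's inequality, $v^\top T(u)\le-1+4\epsilon$ with probability at least $1/2$. For each leaf decision $z$, the set $\{v\mid v^\top z\le-1+4\epsilon\}$ lies in a spherical cap whose base has radius at most $\sqrt{8\epsilon}$. The convex hull of this cap lies in the half-ball on the same base. By monotonicity of surface area for convex bodies, the cap has probability at most $\frac12(8\epsilon)^{(d-1)/2}$. Hence $T$ has at least $(8\epsilon)^{-(d-1)/2}$ leaves. ∎

**Proof of Proposition 3.** Let $u$ be uniform on $\{-1,1\}^n$ and $v=\frac1n\sum_iu_i$. The rule $x(u)=\frac1n\sum_iu_i$ is implementable on $[-1,1]^n$ and has cost zero.

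Consider a static tree with at most $2^{n/2-1}$ leaves. The sign vectors reaching a leaf form a subcube. The leaves that fix more than $n/2$ coordinates have total probability at most $1/2$. At any other leaf, $v$ is a constant plus $X/n$, where $X$ is a sum of $l\ge n/2$ independent uniform signs. By the symmetry of $X$ and Hölder's inequality, the conditional expected cost at that leaf is at least

$$
\frac{\mathbb E|X|}n\ge\frac{(\mathbb E[X^2])^{3/2}}{n\,(\mathbb E[X^4])^{1/2}}\ge\frac{\sqrt{l/3}}n\ge\frac1{\sqrt{6n}} .
$$

The expected cost of the tree is therefore at least $1/\sqrt{24n}>\epsilon$. ∎
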